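# Global Prescribed Performance Through Fixed Dynamic Surface Filters, with Exact Time Constant Limits for Diagonally Affine Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic surface control passes each virtual control through a first-order filter, and its usual guarantees are semiglobal. This paper asks how slow the filters may be when the virtual controls are nonintegrable barrier functions. Firstly, for strict-feedback systems with $C^1$ nonlinearities, positive $C^1$ control coefficients and bounded disturbances, prescribed-time prescribed performance is proved for every initial state and every choice of time constants. All signals are bounded once the time constants lie below a number that depends on the plant but not on the initial state. Secondly, the time constants that give global boundedness are determined exactly, apart from equality cases, for diagonally affine systems of any order. These have constant control coefficients, and each nonlinearity has constant slope in its own state. This result requires a reference with two bounded derivatives and barriers with a pole of order greater than one. The limits are explicit and independent of the barrier gains and the nonlinear couplings. Finally, a counterexample shows that the approximation-free controller of Mao et al., stated for arbitrary time constants, admits unbounded Filippov solutions.

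## I. Introduction

Backstepping requires repeated differentiation of virtual controls. Dynamic surface control (DSC) [2] avoids this by passing each virtual control $\alpha_i$ through a filter $\lambda_{i+1}\dot s_{i+1}+s_{i+1}=\alpha_i$. For nonlinearities that are not globally Lipschitz, the standard proof bounds $\dot\alpha_i$ on a compact set. The admissible time constants then depend on the initial state.

Many refinements have followed. Command filtered backstepping compensates the filter errors and is analyzed for sufficiently fast filters [3]. DSC was combined with funnel constraints in [4]. Time-varying filters were used in [5] for known bounded nonlinearities. The recent prescribed-time design [6] uses nonlinear adaptive filters and is analyzed on a given sublevel set of its Lyapunov function. A current survey still lists semiglobality as the price of DSC [7].

Without filters, funnel control [8] and approximation-free prescribed performance control [9] handle unknown nonlinearities by barrier feedback. Filters appear in derivative-free funnel control [10], but there they are driven by the input and their states are regulated by further barrier laws. For an uncompensated lag, Psillakis [11] proved global boundedness of nonlinear PI control for sector-bounded plants with a sufficiently fast actuator.

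Mao et al. [1] combined DSC with a performance bound that is initially infinite and becomes constant at a prescribed time. Their global theorems place no upper bound on the filter time constants, although their simulations use $10^{-5}$ and $10^{-3}$. This suggests three questions.

- (Q1) Can a barrier enforce its bound through an arbitrarily slow filter?
- (Q2) Can one fixed set of linear filters keep all signals bounded from every initial state?
- (Q3) Exactly how slow may each filter be?

The contributions of this paper are as follows.

1) Theorem 1 answers (Q1) and (Q2) affirmatively for $C^1$ strict-feedback systems with positive control coefficients and bounded disturbances. In contrast to [2], [6], nothing is tuned to the size of the initial state, and no growth condition is imposed. Apart from the claim in [1], the author knows of no earlier theorem of this kind for fixed linear filters.

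2) Theorem 2 and Corollary 1 answer (Q3) for diagonally affine systems and steep barriers. Let $\ell_i$, $\bar\omega_i$ and $\rho_i$ be the slope, the disturbance bound and the final error bound at stage $i$. The condition is
$$\lambda_{i+1}\left(\ell_i+\bar\omega_i/\rho_i\right)<1,$$
with one extra term for the last filter. That term disappears if the actuator also has a lag.

3) Proposition 1 shows that the boundedness claim of [1, Theorem 2] fails for Filippov solutions of a double integrator, whatever the design parameters.

Several ideas are borrowed. With its filters removed, the controller has the structure of [9]. The Lyapunov function combines barrier [12] and integral-weighted [13] constructions. The instability is the acceleration of a particle between moving walls, known from the Fermi–Ulam model [14]. Weak convergence as a route to adiabatic invariance goes back to [15].

Section II gives the model and the lemmas. Section III contains the controller and the main results. Section IV presents examples, and Section V concludes.

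*Notation:* $\bar x_i=(x_1,\dots,x_i)$ and $a_+=\max\{a,0\}$. The letter $C$ denotes constants that may change from line to line. Differential relations hold almost everywhere.

## II. Preliminaries and Problem Formulation

### A. System Descriptions

For $n\ge2$, consider
$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+\omega_i(t),\quad 1\le i\le n,\qquad x_{n+1}=u. \tag{1}$$
The tracking error is $e=x_1-y_r$. Following [1], let $\eta$ be a nonincreasing $C^1$ function with $\eta(0)=\pi/2>\eta(t)$ for $t>0$, and $\eta(t)=c>0$ for $t\ge T$. Put $\rho_1=\tan c$.

*Objective 1:* For every initial state, ensure that

(i) $|e(t)|<\tan\eta(t)$ for all $t>0$, so that $|e(t)|<\rho_1$ for $t\ge T$;

(ii) all closed-loop signals are bounded.

### B. Barrier Functions

*Definition 1:* A *barrier* is an odd, strictly increasing $C^1$ function $B:(-1,1)\to\mathbb R$ whose potential $U(q)=\int_0^qB$ tends to infinity as $q\to1$. It is *steep* if $B(q)=\beta(q)(1-q)^{-\nu}$ on $[0,1)$, where $\nu>1$, $\beta\in C^2[0,1]$ and $\beta(1)>0$.

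For example, $kq/(1-q^2)^2$ is steep for every $k>0$. So is the derivative of $\tan^2(\pi q/2)$, the potential underlying [1].

### C. Assumptions and Lemmas

*Assumption 1:* $y_r$ is $C^1$, and $y_r$, $\dot y_r$ are bounded.

*Assumption 2:* $f_i$ and $g_i$ are $C^1$, and $g_i>0$.

*Assumption 3:* $\omega_i$ is measurable and $|\omega_i|\le\bar\omega_i$, where $\bar\omega_i\ge0$.

The next assumption is needed only for the explicit limits.

*Assumption 4:* $y_r$ is $C^2$ with $\ddot y_r$ bounded, each $g_i$ is constant, and $\underline\ell_i\le\partial f_i/\partial x_i\le\bar\ell_i$ for real constants $\underline\ell_i,\bar\ell_i$.

The system is *diagonally affine* if each $g_i$ is constant and each $\partial f_i/\partial x_i$ is a constant $\ell_i$. The dependence of $f_i$ on $\bar x_{i-1}$ may have any growth. Both physical examples of [1] are diagonally affine.

*Lemma 1:* A barrier satisfies $0\le U(q)\le qB(q)$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that
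$$U(q)+(1-|q|)|B(q)|\le\epsilon|B(q)|+C_\epsilon .$$

*Proof:* Monotonicity gives the first claim. It also gives $U(q)\le U(1-\epsilon/2)+\epsilon|B(q)|/2$ for $|q|\ge1-\epsilon/2$. For the remaining $q$, all terms are bounded. ∎

Each stage of the closed loop will take the form
$$m(t,q)\dot q=p+w(t),\qquad \lambda\dot p=-p-B(q)+r(t),\qquad |q|<1, \tag{2}$$
where $\lambda>0$ and $B$ is a barrier. Here $m$ is a $C^1$ function of $q\in[-1,1]$ and of finitely many locally Lipschitz signals. For some $N\ge1$,
$$1/N\le m\le N,\qquad |\partial_tm|,\ |w|,\ |r|\le N. \tag{3}$$

*Lemma 2:* Let (2) and (3) hold on $[t_0,t_1)$.

(i) If $t_1<\infty$, then $p$ and $B(q)$ are bounded in terms of $N$, $\lambda$, $B$, $t_1-t_0$ and bounds on their initial values.

(ii) If $t_1=\infty$, $r=0$ and $\lambda\le1/(2N(N+2))$, then
$$\limsup_{t\to\infty}\big(|p|+|\dot p|+|B(q)|\big)\le C,$$
where $C$ depends only on $N$ and $B$.

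*Proof:* For $K\in\mathbb R$, put
$$v=p+Kq,\qquad W=\int_0^q m(t,\varsigma)B(\varsigma)\,d\varsigma,\qquad V_K=\tfrac\lambda2v^2+W.$$
Then $U/N\le W\le NU$ and $|\partial_tW|\le NU$. Differentiation gives
$$\dot V_K=-\Big(1-\frac{\lambda K}{m}\Big)v^2+B(q)(w-Kq)+\partial_tW+v\Big[Kq+r+\frac{\lambda K}{m}(w-Kq)\Big]. \tag{4}$$
Take $K=N+2$, so that $B(q)(w-Kq)\le-2|B|+K(1-|q|)|B|$. By Lemma 1,
$$\dot V_K\le-(1-\lambda KN)v^2+C(1+\lambda)|v|-W+C, \tag{5}$$
with $C$ depending only on $N$ and $B$. Hence $\dot V_K\le C_\lambda(1+V_K)$, which proves (i).

In case (ii), $\lambda KN\le1/2$ and $\lambda\le1/6$, so (5) gives $\dot V_K\le-V_K+C$. Thus $q$ eventually stays in a compact subset of $(-1,1)$ determined by $N$ and $B$. Equation (2) then gives eventual bounds on $p$ and $\dot q$ that are independent of $\lambda$. Finally, $\lambda\ddot p+\dot p=-\frac{d}{dt}B(q)$ gives such a bound on $\dot p$. ∎

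In the next two lemmas, (2) and (3) hold on $[t_0,\infty)$ and $m$ is constant. Define
$$H=\tfrac\lambda2p^2+mU(q),\qquad S(t)=\sqrt{2H(t)/\lambda}.$$
An *excursion* is an interval $J=[a,b]$ between consecutive zeros of $q$. The letter $S$ alone means $S(a)$. The symbols $O$ and $o$ refer to $S\to\infty$, uniformly for fixed $N,\lambda,m,B$.

*Lemma 3:* Let $a\ge t_0$, with $S=S(a)$ large.

(i) On $[a,a+S^{-1/2}]$, one has $S(t)=(1+o(1))S$, and $q$ has a zero.

(ii) If $q(a)=0$, an excursion $J=[a,b]$ starts at $a$, and
$$b-a=\frac{2m+o(1)}{S},\qquad \int_J|B|\,dt=(2\lambda+o(1))S,\qquad \int_J(1-|q|)|B|\,dt=o(S), \tag{6}$$
$$S(b)-S(a)=\frac1{\lambda S}\int_JB(q)w\,dt-\frac{2m}{\lambda}+o(1). \tag{7}$$

*Proof:* Let $K=N+2$. By (5), $\dot V_K\le C(1+V_K)$. By (4) with $-K$ and Lemma 1, $\dot V_{-K}\ge-C(1+V_{-K})$. Since $V_{\pm K}=H+O(1+\sqrt H)$, the estimate of $S(t)$ follows.

Suppose that $q$ has no zero on $(a,b)$, where $b\le a+S^{-1/2}$. By symmetry take $q>0$ there. Since $|p|\le2S$, integrating (2) gives
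$$\int_a^bB\,dt=\lambda\big(p(a)-p(b)\big)+O(\sqrt S)=O(S). \tag{8}$$
Lemma 1 therefore gives $\int_a^b\big(U+(1-q)B\big)dt=o(S)$. Integrating
$$\frac d{dt}\big[\lambda m(q-1)p\big]=\lambda p(p+w)+m(1-q)(p+B-r)$$
yields
$$\int_a^bp^2dt=m\big[(q-1)p\big]_a^b+o(S),\qquad (b-a)S^2(1+o(1))=\int_a^bp^2dt+o(S). \tag{9}$$
The second relation is the integral of $S(t)^2=p^2+2mU/\lambda$. Hence $b-a=O(1/S)$, which completes (i).

If $q(a)=0$, then $|p(a)|=S>N$, so this zero is isolated and there is a next zero $b$. For $q>0$ on $(a,b)$, one has $p(a)=S$ and $p(b)=-(1+o(1))S$. Now (8) and (9) give (6) and $\int_Jp^2dt=(2m+o(1))S$. Integrating $\dot H=-p^2+pr+Bw$ gives (7). ∎

*Lemma 4:* Let $\gamma\in\mathbb R$.

(i) Suppose that $\int_JBw\,dt\le(2\lambda m\gamma+o(1))S$ on excursions and that $\lambda\gamma<1$. Then there is $S_0$ such that $S(t)\le4\max\{S(t_0),S_0\}$ for all $t\ge t_0$.

(ii) Suppose that $\int_JBw\,dt\ge(2\lambda m\gamma+o(1))S$ on excursions and that $0<\mu<\gamma-1/\lambda$. Then there is $S_0$ such that $S(t_0)\ge S_0$ implies $\limsup_{t\to\infty}\mathrm e^{-\mu t}|p(t)|=\infty$.

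The number $S_0$ depends only on the constants, on $B$ and on the rate of the $o(1)$ term.

*Proof:* (i) Choose $S_0$ so that, for $S\ge S_0$, the factor in Lemma 3(i) is at most 2 and (7) is negative. Put $S_1=\max\{S(t_0),S_0\}$. If $S(t)>S_1$, let $t'$ be the last earlier time with $S(t')=S_1$. From $t'$ to the first zero of $q$, the function $S(\cdot)$ at most doubles. The zeros in $[t',t]$ are finite in number, and $S(\cdot)$ decreases from each to the next. Within an excursion it at most doubles. Thus $S(t)\le4S_1$.

(ii) Fix $\mu'\in(\mu,\gamma-1/\lambda)$. By Lemma 3(i), $S(\cdot)$ is still large at the first zero of $q$. By (6), (7) and induction, the successive zeros $a_k$ satisfy
$$S(a_{k+1})\ge S(a_k)+2m\mu',\qquad \log\frac{S(a_{k+1})}{S(a_k)}\ge\mu'(a_{k+1}-a_k).$$
The first inequality and continuity of $S(\cdot)$ force $a_k\to\infty$. The second proves the claim, since $|p(a_k)|=S(a_k)$. ∎

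The last lemma concerns a fast particle in a box under a slowly varying force. No bound on its energy is assumed. In this lemma and in Lemma 6, primes denote $d/d\theta$.

*Lemma 5:* Let $B$ be a barrier and $I=[-R,R]$. Let $F_0$ be odd, analytic on $\mathbb R$ and not identically zero. Consider a sequence of solutions on $I$, with $|y|<1$, of
$$y'=\Omega\xi+o(1),\qquad \xi'=\Omega\big(F(\theta)-\chi B(y)\big)+o(1)(1+|\xi|). \tag{10}$$
Suppose that along the sequence $\Omega\to\infty$, $\chi\to0^+$, $F\to F_0$ in $W^{1,\infty}(I)$, and the $o(1)$ terms vanish uniformly. Then every weak* limit point $\bar y$ of $y$ in $L^\infty(I)$ is odd.

*Proof:* Pass to a subsequence converging to $\bar y$. Put
$$G=\tfrac12\xi^2+\chi U(y),\qquad E=G-Fy,\qquad A=1+\max_IG.$$

*Step 1: Two identities.* For $\phi\in C^1(I\times[-1,1])$, integrating $(\phi\xi)'/\Omega$ gives
$$\int_I\big(\phi_y\xi^2+\phi F-\chi\phi B\big)d\theta=o(A).$$
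Taking $\phi=y$ and using Lemma 1 gives
$$\chi\int_I|B|\,d\theta=O(A),\qquad \chi\int_I\big(U+(1-|y|)|B|\big)d\theta=o(A).$$
Also, $E'=-F'y+o(1)(1+\xi^2+\chi|B|)$ and $\xi^2=2(E+Fy)-2\chi U$. Consequently,
$$E(\theta)=E(0)-\int_0^\theta F'y+o(A)\quad\text{uniformly on } I, \tag{11}$$
$$\int_I\big(2(E+Fy)\phi_y+F\phi\big)d\theta=\chi\int_I\phi B\,d\theta+o(A). \tag{12}$$
The right side of (12) is $o(A)$ if $\phi$ vanishes at $y=\pm1$. It is at most $o(A)$ if $\phi=\psi(\theta)(1-y)$ with $\psi\ge0$, because $(1-y)B\le(1-|y|)|B|$.

*Step 2: Unbounded energy.* If $A\to\infty$ along a subsequence, (11) gives $E/A\to1$ uniformly. Taking $\phi=\psi(\theta)(y^2-1)$ in (12) gives $\int_I\psi\bar y\,d\theta=0$ for all $\psi\in C^1(I)$. Hence $\bar y=0$.

*Step 3: Bounded energy.* Now let $A$ be bounded. By (11), along a subsequence $E$ converges uniformly to a Lipschitz function $E_0\ge-|F_0|$ with
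$$E_0'=-F_0'\bar y. \tag{13}$$
By the fundamental theorem on Young measures [16], there are a further subsequence and probability measures $P_\theta$ on $[-1,1]$ such that $\int_I\Phi(\theta,y)d\theta\to\int_I\int\Phi\,dP_\theta\,d\theta$ for every continuous $\Phi$.

For almost every $\theta$, the measure $P_\theta$ has mean $\bar y(\theta)$ and is supported where $E_0+F_0y\ge0$. Applying (12) to a countable dense family of test functions gives, for almost every $\theta$,
$$\int\big(2(E_0+F_0y)\phi_y+F_0\phi\big)dP_\theta=0 \tag{14}$$
for all $\phi\in C^1[-1,1]$ with $\phi(\pm1)=0$. For $\phi=1-y$, the left side is nonpositive.

Work on an interval where $F_0>0$; the other sign follows by negating $y,\xi,F$. Put $y_0=-E_0/F_0\le1$. The set where $y_0=-1$ is null. Indeed, almost everywhere on it $E_0'=F_0'\ne0$, so (13) gives $\bar y=-1$, whereas the inequality for $\phi=1-y$ gives $\bar y\ge-1/3$.

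Let $y_0\ne\pm1$, and put $y_1=\max\{y_0,-1\}$. Let $Y$ be the mean of the probability density proportional to $(y-y_0)^{-1/2}$ on $[y_1,1]$. On this interval define
$$\phi(y)=\frac1{2\sqrt{y-y_0}}\int_{y_1}^y\frac{\varsigma-Y}{\sqrt{\varsigma-y_0}}\,d\varsigma .$$
Then $2(y-y_0)\phi_y+\phi=y-Y$ and $\phi(1)=0$. If $y_0<-1$, then $\phi$ is smooth and $\phi(-1)=0$. If $y_0>-1$, then $\phi=(y-1)/3$, which can be extended from $[y_0,1]$ to a $C^1$ function vanishing at $-1$. In both cases (14) gives $\bar y=Y$.

*Step 4: Conservation of the action.* Define
$$\mathcal A(E,F)=\int_{-1}^1(E+Fy)_+^{1/2}dy .$$
This function is continuous, even in $F$, and strictly increasing in $E\ge-|F|$. For $F>0$ it equals $\frac2{3F}\big[(E+F)_+^{3/2}-(E-F)_+^{3/2}\big]$, so it is $C^1$ for $F\ne0$.

One has $\partial_F\mathcal A=Y\partial_E\mathcal A$ when $y_0\ne\pm1$, and both derivatives vanish when $y_0=1$. By (13) and Step 3, $\mathcal A(E_0,F_0)$ is constant between the finitely many zeros of $F_0$. By continuity it is constant on $I$. Since $F_0$ is odd, $E_0$ must be even. Therefore $\bar y=-E_0'/F_0'$ is odd. ∎

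## III. Main Results

### A. Control Scheme

Choose barriers $B_1,\dots,B_n$, radii $\rho_2,\dots,\rho_n>0$, and time constants $\lambda_2,\dots,\lambda_n>0$ and $\lambda_{n+1}\ge0$. With $s_1=y_r$ and $z_i=x_i-s_i$, put
$$q_1=z_1\cot\eta(t),\qquad q_i=z_i/\rho_i\quad(2\le i\le n).$$
The controller is
$$\alpha_i=-B_i(q_i),\qquad \lambda_{i+1}\dot s_{i+1}+s_{i+1}=\alpha_i\quad(1\le i\le n),\qquad u=s_{n+1}, \tag{15}$$
with $s_i(0)=x_i(0)$ for $2\le i\le n$. Every $q_i(0)$ is zero, so every initial state is admissible. Note that $z_{n+1}=0$.

The case $\lambda_{n+1}=0$ is the usual DSC structure, with $n_f=n-1$ filters. The case $\lambda_{n+1}>0$ adds an actuator lag. Then $n_f=n$, and $u(0)$ is an arbitrary part of the initial state.

The closed loop satisfies the Carathéodory and local Lipschitz conditions on the domain where all $|q_i|<1$. It therefore has a unique maximal solution, which can end at a finite time only by leaving every compact subset of that domain.

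### B. Stability Analysis

The analysis is prepared in three steps.

*Step 1: The general stage.* Let $\tilde\rho_1=\tan\eta(t)$ and $\tilde\rho_i=\rho_i$ for $i\ge2$. For $i\le n_f$ and $t>0$, the pair $(q,p)=(q_i,s_{i+1})$ satisfies (2) with $B=B_i$, $\lambda=\lambda_{i+1}$, $r=0$ and
$$m(t,q)=\frac{\tilde\rho_i}{g_i(\bar x_{i-1},s_i+\tilde\rho_iq)},\qquad w=z_{i+1}+\frac{f_i+\omega_i-\dot s_i-\dot{\tilde\rho}_iq_i}{g_i}. \tag{16}$$
On an interval bounded away from $t=0$, bounds on $\bar x_{i-1},s_i,\dot s_i$ give bounds on $x_i$ and $\dot{\bar x}_{i-1}$. They therefore determine a constant $N$ in (3). The later stages enter only through $z_{i+1}$, which is bounded by the definition of the domain.

If $\lambda_{n+1}=0$, the last stage is $m\dot q_n=-B_n(q_n)+w$. Then $|q_n|$ decreases at rate at least $1/N$ whenever $|B_n(q_n)|\ge N+1$. Hence
$$u\text{ is bounded and, on an infinite interval, eventually } |u|\le N+1. \tag{17}$$

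*Step 2: The stage under Assumption 4.* Put $T_1=T$ and $T_i=0$ for $i\ge2$. Consider the property

$(\mathrm P_i)$: $\bar x_i,s_i,\dot s_i,\ddot s_i$ are bounded on $[T_i,\infty)$.

Let $h_i=(f_i(\bar x_{i-1},s_i)-\dot s_i)/g_i$. Write $f_i(\bar x_i)-f_i(\bar x_{i-1},s_i)=\ell(t)z_i$, where $\underline\ell_i\le\ell(t)\le\bar\ell_i$. Under $(\mathrm P_i)$, both $h_i$ and $\dot h_i$ are bounded. For $i\le n_f$, the pair $(q,p)=(q_i,s_{i+1}+h_i)$ then satisfies (2) and (3) on $[T_i,\infty)$ with
$$m=\frac{\rho_i}{g_i},\qquad w=z_{i+1}+m\Big(\ell(t)q+\frac{\omega_i}{\rho_i}\Big),\qquad r=h_i+\lambda\dot h_i . \tag{18}$$

*Step 3: The energy supplied by the next stage.* To apply Lemma 4, it remains to evaluate $\int_JBz_{i+1}dt$. Define
$$\Delta_i=\begin{cases}\rho_n,& i=n-1\text{ and }\lambda_{n+1}=0,\\ 0,&\text{otherwise,}\end{cases}\qquad d_i=\frac{\bar\omega_i+g_i\Delta_i}{\rho_i}. \tag{19}$$

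*Lemma 6:* Let Assumptions 1–4 and $(\mathrm P_i)$ hold, with $i\le n_f$ and $B_i$ steep. On the excursions of (18),
$$\int_JB(q)z_{i+1}\,dt=(2\lambda\Delta_i+o(1))S .$$
The $o(1)$ term is uniform over all solutions with the same bound in $(\mathrm P_i)$, whatever the states of the later stages.

*Proof:* The case $i=n$ is trivial. Let $i<n$, and by symmetry take $q>0$ inside $J$. Write $y=q_{i+1}$, $\rho=\rho_{i+1}$, $g=g_{i+1}$ and $\hat\lambda=\lambda_{i+2}$. On $J$, both $s_{i+1}$ and $x_{i+1}$ are $O(S)$, so $f_{i+1}=O(S)$ by Assumption 4. Thus
$$\rho\dot y=gs_{i+2}+B(q)/\lambda+O(S). \tag{20}$$

*Case 1: $\hat\lambda=0$.* Here $i=n-1$ and $s_{i+2}=-B_n(y)$. Let $\Psi(y)=(1-\epsilon-y)_+$, so that $\Psi(y)B_n(y)\le C_\epsilon$. Multiply (20) by $\Psi(y)$ and integrate over $J$, whose length is $O(1/S)$. This gives $\int_J\Psi(y)B(q)dt\le C_\epsilon$. Hence
$$0\le\int_J(1-y)B(q)\,dt\le\epsilon\int_JB(q)\,dt+C_\epsilon .$$
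Since $\epsilon$ is arbitrary, (6) proves the claim.

*Case 2: $\hat\lambda>0$.* Take any sequence of excursions, possibly of different solutions, with $S\to\infty$. Choose $t^*\in J$ with $p(t^*)=0$, and put $\delta=1-q(t^*)$. By Lemma 3, $mU(1-\delta)=(1+o(1))\lambda S^2/2$. Steepness gives $\delta\to0$ and
$$b_S(D):=\frac{m\delta}{\lambda S^2}B(1-\delta D)\longrightarrow\kappa D^{-\nu}\quad\text{in }C^2_{\rm loc}(0,\infty),\qquad \kappa=\frac{\nu-1}2 .$$
Rescale by
$$\tau=m\delta/S,\qquad t=t^*+\tau\theta,\qquad D=(1-q)/\delta,\qquad \sigma=p/S .$$
Then $D'=-\sigma+o(1)$ and $\sigma'=-b_S(D)+o(1)$, with $D(0)=1$ and $\sigma(0)=0$.

Let $D_0$ solve $D_0''=\kappa D_0^{-\nu}$ with $D_0(0)=1$ and $D_0'(0)=0$. This function is even, analytic and convex, and $(D_0')^2=1-D_0^{1-\nu}$. In particular, $D_0'(\pm\infty)=\pm1$, so
$$\int_{\mathbb R}\kappa D_0^{-\nu}d\theta=2. \tag{21}$$
Fix $R$. By Gronwall's inequality, $(D,\sigma)\to(D_0,-D_0')$ in $W^{1,\infty}[-R,R]$. This window lies inside $J$ for large $S$, because $D=1/\delta$ at the endpoints of $J$.

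Next put $v=(gs_{i+2}+B(q)/\lambda)/\rho$, and write $B_q=dB/dq$. Then $\dot y=v+O(S)$ and
$$\dot v=-\frac v{\hat\lambda}-\frac{gB_{i+1}(y)}{\rho\hat\lambda}+\frac{B(q)}{\rho\lambda\hat\lambda}+\frac{B_q(q)(p+w)}{\rho\lambda m}.$$
On the window, $\tau^2B=O(\delta)$ and $\tau^2B_q=O(1)$. With $\xi=\tau v/\sqrt S$, it follows that
$$y'=\sqrt S\,\xi+O(\delta),\qquad \xi'=\sqrt S\big(F-\chi B_{i+1}(y)\big)-\frac{\tau}{\hat\lambda}\xi+O(S^{-1/2}),$$
where
$$\chi=\frac{g\tau^2}{\rho\hat\lambda S},\qquad F=-\frac{\sigma}{\rho}\,\partial_Db_S(D).$$
The function $F$ converges in $W^{1,\infty}[-R,R]$ to $F_0=-\kappa\nu D_0^{-\nu-1}D_0'/\rho$, which is odd, analytic and not identically zero.

By Lemma 5, every weak* limit point of $y$ is odd. Since $D_0$ is even, $\int_{-R}^Ry\,b_S(D)d\theta\to0$. Now $B\,dt=\lambda S\,b_S(D)d\theta$, so (6) gives
$$\limsup\frac1{\lambda S}\Big|\int_JBy\,dt\Big|\le2-\int_{-R}^R\kappa D_0^{-\nu}d\theta .$$
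Let $R\to\infty$ and use (21). ∎

The main results can now be stated.

**Theorem 1:** Let Assumptions 1–3 hold, and apply (15) with any barriers and radii.

(i) For all time constants and every initial state, the solution exists on $[0,\infty)$. It satisfies Objective 1(i) and $|z_i|<\rho_i$ for $2\le i\le n$.

(ii) There are $\lambda^*,M>0$, independent of the initial state and of the particular disturbances, with the following property. If all $\lambda_i\le\lambda^*$, then Objective 1(ii) holds, and for $1\le i\le n$,
$$\limsup_{t\to\infty}\big(|x_i|+|\alpha_i|+|s_{i+1}|\big)\le M,\qquad \limsup_{t\to\infty}|s_{i+1}-\alpha_i|\le M\lambda_{i+1}.$$

*Proof:* (i) Suppose that the maximal solution ends at $t_1<\infty$, and fix $t_0\in(0,t_1)$. The claim is that $\bar x_{i-1},s_i,\dot s_i$ are bounded on $[t_0,t_1)$ for each $i\le n_f+1$. For $i=1$ this is Assumption 1. If it holds for some $i\le n_f$, then Step 1 and Lemma 2(i) bound $x_i$, $s_{i+1}$ and $B_i(q_i)$. Equation (15) then bounds $\dot s_{i+1}$, which proves the claim for $i+1$.

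An unfiltered last stage is covered by (17). The solution thus stays in a compact subset of the domain, a contradiction.

(ii) Repeat the induction with eventual bounds, starting at $t=T$. Suppose that $\bar x_{i-1},s_i,\dot s_i$ have an eventual bound that is independent of the initial state, the disturbances and all sufficiently small time constants. Then (3) eventually holds with a constant $N_i$ that has the same independence. If $\lambda_{i+1}\le1/(2N_i(N_i+2))$, Lemma 2(ii) passes this property to the next stage and also bounds $\alpha_i$.

Take $\lambda^*=\min_{i\le n_f}1/(2N_i(N_i+2))$, and use (17) if $\lambda_{n+1}=0$. The last estimate follows from $s_{i+1}-\alpha_i=-\lambda_{i+1}\dot s_{i+1}$. Boundedness on finite intervals follows from (i). ∎

**Theorem 2:** Let Assumptions 1–4 hold, apply (15) with steep barriers, and define $d_i$ by (19).

(i) Suppose that
$$\lambda_{i+1}(\bar\ell_i+d_i)<1 \tag{22}$$
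for $1\le i\le n_f$. Then Objective 1 is achieved for all admissible disturbances.

(ii) Suppose that (22) holds for all $i<j$, where $j\le n_f$, and that
$$0<\mu<\underline\ell_j+d_j-1/\lambda_{j+1}.$$
Let $\omega_j=\bar\omega_jq_j$. Then, for each $\bar x_j(0)$ and all sufficiently large $|x_{j+1}(0)|$,
$$\limsup_{t\to\infty}\mathrm e^{-\mu t}|x_{j+1}(t)|=\infty .$$

*Proof:* (i) It will be shown by induction that $(\mathrm P_i)$ holds with a bound that is uniform in the disturbances and depends on the initial state only through $\bar x_i(0)$. This is clear for $i=1$.

The interval $[0,T]$ needs a preliminary remark. The pair $(x_1,s_2)$ is driven by the bounded inputs $z_2,\omega_1$, and $q_1(0)=0$. It therefore stays near its initial value, with $|q_1|\le1/2$, on an interval $[0,t_0]$ determined by $\bar x_2(0)$. By Lemma 2(i), $x_1$, $s_2$ and $B_1(q_1)$ are bounded on $[0,T]$ in terms of $\bar x_2(0)$. The same then holds for $\dot q_1$, $\dot s_2$ and $\ddot s_2$.

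Now assume the claim for some $i\le n_f$. By (6), (18) and Lemma 6,
$$\int_JBw\,dt\le\big(2\lambda m(\bar\ell_i+d_i)+o(1)\big)S .$$
The value $S(T_i)$ is bounded in terms of $\bar x_{i+1}(0)$. For $i=1$ this was just shown, and for $i\ge2$ one has $S(0)=|x_{i+1}(0)+h_i(0)|$.

Lemma 4(i) now bounds $S(t)$. Hence $s_{i+1}$ is bounded and $q_i$ stays away from $\pm1$. This bounds $x_{i+1}$, $\dot q_i$, $\dot s_{i+1}$ and $\ddot s_{i+1}$, and proves the claim for $i+1$. An unfiltered last stage is covered by (17).

(ii) The feedback $\omega_j=\bar\omega_jq_j$ is locally Lipschitz and satisfies $|\omega_j|\le\bar\omega_j$. The proof of Theorem 1(i) therefore applies and produces an admissible disturbance. The induction above gives $(\mathrm P_j)$ with a bound independent of $x_{j+1}(0)$. By (6), (18) and Lemma 6,
$$\int_JBw\,dt\ge\big(2\lambda m(\underline\ell_j+d_j)+o(1)\big)S .$$
Since $x_{j+1}-p$ is bounded, Lemma 4(ii) finishes the proof provided that $S(T_j)\to\infty$ as $|x_{j+1}(0)|\to\infty$. For $j\ge2$ this is immediate.

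For $j=1$, put $K=1+\rho_2+\bar\omega_1/g_1$, and on $(0,T]$ define
$$v=s_2+h_1+\frac{\underline\ell_1z_1}{g_1}-Kq_1,\qquad Q=1+z_1^2+\frac\lambda2v^2+\frac{\tilde\rho_1}{g_1}U(q_1).$$
Then
$$\frac{\dot z_1}{g_1}=v+Kq_1+z_2+\frac{\omega_1+(\ell(t)-\underline\ell_1)z_1}{g_1},$$
so $B\dot z_1/g_1\ge Bv-C$. Since $\cot\eta$ is $C^1$ on $[0,T]$,
$$|\dot z_1|+|\dot q_1|+|\lambda\dot v+B|\le C(1+|v|+|z_1|).$$
Moreover, Lemma 1 and $\dot{\tilde\rho}_1\le0$ give
$$\frac d{dt}(\tilde\rho_1U)=B\dot z_1+\dot{\tilde\rho}_1(U-q_1B)\ge B\dot z_1 .$$
Together these yield $\dot Q\ge-CQ$, with $C$ independent of the initial state. Hence $Q(T)\ge\mathrm e^{-CT}\lambda v(0)^2/2$, which tends to infinity with $|x_2(0)|$. Finally, $Q(T)\le C(1+S(T)^2)$. ∎

**Corollary 1:** In the setting of Theorem 2, let the system be diagonally affine, and suppose that no product $\lambda_{i+1}(\ell_i+d_i)$ equals 1. Then Objective 1 is achieved for all admissible disturbances if and only if
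$$\lambda_{i+1}\Big(\ell_i+\frac{\bar\omega_i+g_i\Delta_i}{\rho_i}\Big)<1,\qquad 1\le i\le n_f. \tag{23}$$

*Proof:* Sufficiency is Theorem 2(i). For necessity, apply Theorem 2(ii) to the first index at which (23) fails. ∎

*Remark 1:* At high energy, $q_i$ bounces between $\pm1$. The filter removes speed at relative rate $1/\lambda_{i+1}$, and the impacts add speed at relative rate up to $\ell_i+d_i$. Neither rate involves the barriers, so no change of gain can compensate for a filter that is too slow.

*Remark 2:* The term $\Delta_i$ reflects how the next stage responds to an impact. An unfiltered stage is pressed against its own boundary and feeds energy back. A filtered stage has inertia. By Lemma 5, its contributions from the two halves of the impact cancel to leading order.

*Remark 3:* The controller uses no plant data, but $\lambda^*$ depends on the plant, and Theorem 2(ii) shows that this is unavoidable for (15). Assumption 2 asks for more smoothness than [1], but not for global bounds on $g_i$. Equality in (23) is not decided here, and no estimate of the peak input is given. Integrable error transformations, such as the logarithmic one in [9], are outside Definition 1.

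## IV. Examples

The examples below are analytical consequences of the results above.

*Example 1:* The electromechanical system of [1] has $n=3$, $g_i=1$, $\ell_1=0$ and $\ell_2\approx-0.281$. Its data are $\bar\omega_1=2$, $\bar\omega_2=5$ and $c=0.05$. Apply (15) with steep barriers, $\rho_2=\rho_3=1$ and $\lambda_4=0$. Condition (23) becomes
$$\lambda_2<\frac{\tan0.05}{2}\approx0.0250,\qquad \lambda_3<\frac1{6+\ell_2}\approx0.175 .$$
These limits are exact for the class of disturbances with the given amplitudes.

*Example 2:* Consider an undisturbed chain of $n$ integrators with $y_r=0$ and steep barriers. If $\lambda_{n+1}=0$, all solutions are bounded when $\lambda_n\rho_n<\rho_{n-1}$, and some grow exponentially when $\lambda_n\rho_n>\rho_{n-1}$. The other filters may be arbitrarily slow. If $\lambda_{n+1}>0$, all solutions are bounded for all time constants. Adding an actuator lag can therefore restore boundedness.

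*Example 3:* The same mechanism acts on the approximation-free controller in the arXiv version of [1]. That controller is discontinuous, so solutions are understood in the sense of Filippov [17].

**Proposition 1:** Apply the controller of [1, Theorem 2], with any admissible design parameters and constant $L_1,L_2$, to
$$\dot x_1=x_2+\omega_1,\qquad \dot x_2=u,\qquad y_r=0 .$$
There are a bounded $\omega_1$ and a Filippov solution on $[0,\infty)$ with $x(0)=0$ for which $x_2$ is unbounded.

*Proof:* Design parameters are named as in [1]. For $t\ge T$, let $Z(e)=\tan(\frac\pi{2c}\arctan e)$ and $\Xi=Z\,dZ/de$. Since $c<\pi/2$, the function $Z$ is increasing and convex on $[0,\rho_1)$. Hence $\Xi$ is odd and strictly increasing, and its integral diverges at $\rho_1$.

By [1, Eqs. (11), (41)], $\alpha_1=-B(e/\rho_1)+r$, where
$$B=\frac1{\underline g_1}\Big(\Xi+\frac{k^2\Xi^3}{\sqrt{k^2\Xi^4+\delta_1^2}}\Big),\qquad k=\|\phi_1(0)\|^2 .$$
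This $B$ is a barrier. The remainder $r$ consists of the second and fourth terms of [1, Eq. (11)], which are smooth and bounded on $|e|<\rho_1$.

On $[0,T]$, prescribe $e(t)=q_T\rho_1t/T$ with $0<q_T<1$, and let $s_2$ be the response of the filter. For $t\ge T$, continue with $\dot e=s_2+\ell e$, where $\ell>1/\lambda_2$. This is (2) with $m=\rho_1$, $p=s_2$ and $w=m\ell q$. By Lemma 2(i), the solution is global. By (6) and Lemma 4(ii) with $\gamma=\ell$, the signal $s_2$ is unbounded if $q_T$ is close enough to 1.

With $e$ and $s_2$ fixed, consider the scalar equation $\dot z_2=u-\dot s_2$ with $z_2(0)=0$. Its right side is measurable and locally bounded, so a local Filippov solution exists. From [1, Eqs. (32), (43)], $\underline g_2<1$, and $b^2/\sqrt{b^2+\delta_2^2}\ge|b|-\delta_2$, one obtains
$$\zeta_2(u-\dot s_2)\le\delta_2-\varpi_2(\varrho_2-1)|z_2|\qquad(z_2\ne0).$$
Here $\varrho_2>1$, and $\zeta_2$ has the sign of $z_2$. The solution is therefore global, with $|z_2|\le\delta_2/(\varpi_2(\varrho_2-1))$.

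Set $x_1=e$, $x_2=s_2+z_2$ and $\omega_1=\dot e-x_2$. Since $s_2(0)=\alpha_1(0)=0$, one has $x(0)=0$. The disturbance is bounded on $[0,T]$ and equals $\ell e-z_2$ afterwards, so it is bounded. The state $x_2$ is not. ∎

*Remark 4:* The energy function of [1] is not differentiable on $z_2=0$, and the estimate of its derivative given there does not cover sliding on that set. Proposition 1 makes no assertion about the adaptive controller of [1, Theorem 1].

## V. Conclusion

For $C^1$ strict-feedback systems with positive control coefficients and bounded disturbances, nonintegrable barriers enforce prescribed performance through arbitrarily slow first-order filters. Sufficiently fast fixed filters also keep all signals bounded from every initial state. For diagonally affine systems with steep barriers and a reference with two bounded derivatives, the admissible time constants are given by (23), apart from equality cases. Those cases, and the exact limits for state-dependent control coefficients, remain open.
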